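# MULTIPLE KERNEL LEARNING WITHOUT LABELS: GAUSSIAN MIXTURE WEIGHTS FROM THE SINGLE-LINKAGE TREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple kernel learning uses the labels to choose the weights of a mixture of kernels. We determine, up to logarithmic factors, how much the labels can help when the base kernels are the Gaussians of all bandwidths. From any $n$ unlabeled points, in any dimension, we construct a single Gaussian mixture with the following property. Every function of norm $R$ for any other Gaussian mixture can be shrunk toward zero on at most $\varepsilon n$ of the points so that its squared norm for our mixture is $O(R^2\log^6 n/\varepsilon)$. Our mixture therefore matches the best supervised mixture in empirical hinge loss, up to $\varepsilon$, at this cost in norm. For $n^{-1/4}\le\varepsilon\le1/4$, every label-free Gaussian mixture loses a factor $\Omega(\log n/\varepsilon)$ in the worst case. In fixed-design regression with bounded targets of fixed norm $R\ge5$, the worst-case risk of ridge regression is bounded away from zero for the best single bandwidth. It is $n^{-1/3}$, up to logarithms, for the best label-free mixture, while supervised mixtures attain $n^{-1/2}$. For two larger families on $\mathbb R^d$, the worst-case gain in squared norm over the best label-free kernel matrix is polynomial. Its exact exponent is $1/d$ for isotropic kernels ($d\ge3$) and $1-1/d$ for anisotropic Gaussians ($d\ge2$).

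## 1. Introduction

GAUSSIAN KERNELS are the default choice for kernel machines, and their performance depends on a bandwidth. One can select the bandwidth by cross-validation, or combine many bandwidths by multiple kernel learning (MKL) [2], [6]. Badiei Khuzani, Ren, Vasudevan and Xing [1] proposed a fast version of the second approach, which weights each base kernel by the maximum mean discrepancy between the two classes. In their experiments the mixture sometimes beats cross-validation. Their selection rules also reach similar accuracy when they disagree about the bandwidth.

These observations raise a basic question. *Does the benefit of MKL come from mixing the kernels, or from fitting the weights to the labels?* The same question lies behind the familiar experience that uniform weights are hard to beat [3]. Uniform weights on $m$ kernels lose at most a factor $m$ in squared norm. There is a continuum of Gaussian kernels, however, and a sample can have structure at as many scales as it has points.

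In this paper we answer the question in the worst case, with no assumption on the dimension or the geometry of the inputs. We compute mixture weights from the single-linkage tree of the unlabeled sample. Our main result, Theorem 4.1, shows that this one mixture competes with all Gaussian mixtures on all labelings. At excess loss $\varepsilon$, it loses a factor $O(\log^6 n/\varepsilon)$ in squared norm. The weights do not depend on $\varepsilon$, the norm budget or the loss. Theorem 4.2 shows that a factor of order $\log n/\varepsilon$ is unavoidable for $n^{-1/4}\le\varepsilon\le1/4$. At a fixed accuracy, fitting the weights to the labels thus gains only a polylogarithmic factor.

The factor $1/\varepsilon$ also appears in the actual risk. Consider fixed-design regression with Gaussian noise and a bounded target of norm $R$ for some Gaussian mixture, where $5\le R\le\sqrt n$. Theorem 4.4 gives the following worst-case risks.

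| Method | Worst-case risk |
|---|---|
| Ridge regression, one bandwidth, tuned by an oracle | at least a constant |
| Ridge regression, best label-free Gaussian mixture | $(R^2/n)^{1/3}$, up to $\log^2n$ |
| Least squares over all Gaussian mixtures | $O((R^2/n)^{1/2})$ |

The conclusion depends on the family of base kernels. For all isotropic kernels on $\mathbb R^d$ with $d\ge3$, and for anisotropic Gaussians with $d\ge2$, the labels can gain a power of $n$ at constant accuracy. Theorem 4.5 finds the exact exponents.

**1.1. Prior Works on Choosing Kernel Weights.** Most of the theory of MKL bounds the statistical *cost* of fitting the kernel [4], [5]. In particular, Ying and Campbell [5] bound the Rademacher complexity of the class of all Gaussian mixtures. We bound the *benefit*.

The closest results compare a family of kernels with a fixed kernel or a finite list. On $\mathbb R^d$, Gaussian spaces are nested, with inclusion norms that depend on $d$ and on the ratio of the bandwidths [7]. Meyer and Musco [8] discretize spectral mixture kernels whose parameters lie in a prescribed range. Kothari and Livni [9] construct a universal space for Euclidean kernels on the hypercube, with a loss that depends on the dimension. Schölpple and Steinwart [10] study which function spaces embed in a reproducing kernel Hilbert space (RKHS). We know of no earlier guarantee for label-free mixture weights that is independent of both the dimension and the range of distances.

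Several of our tools are classical. Multiplying a function by a factor in $[0,1]$ that equals one off a small set is the form of the correction theorems of Fourier analysis, such as Kislyakov's [12]. We also use a Calderón–Zygmund stopping rule, single-linkage clustering to remove dependence on the spread [13], and heavy paths [14]. The lower bound in Theorem 4.5 follows Barron's orthogonality argument [11]. Its upper bounds use random binning [17], simplicial partitions [18], Yeadon's inequality [19], and the standard decomposition of the spherical maximal function [20], [21].

Section 2 fixes notation, and Section 3 constructs the weights. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2. Preliminaries

**Notation and Definitions.** Put $L=\lfloor\log_2n\rfloor+1$ and $\psi(x,x')=\|x-x'\|^2$. The letter $C$ denotes a positive universal constant that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product.

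For a matrix $K\succeq0$, let $\|h\|_K$ be the least $r$ with $hh^T\preceq r^2K$. If $K$ is a Gram matrix, this is the least RKHS norm of a function taking the values $h$. For $a_i>0$,
$$\|h\|^2_{\sum_ia_iK_i}=\min\Big\{\sum_i\|h_i\|_{K_i}^2/a_i:\ h=\sum_ih_i\Big\}.\tag{2.1}$$

**Definition 2.1.** (GAUSSIAN MIXTURES) Let $k_t=e^{-t\psi}$ for $t\ge0$. We refer to $t$ as the bandwidth. For a probability measure $w$ on $[0,\infty)$, let $k_w=\int k_t\,dw(t)$, with RKHS $\mathcal H_w$ and norm $\|\cdot\|_w$. The Gram matrices are $K_t$ and $K_w$. The MKL class of radius $R$ is
$$\mathcal F(R)=\bigcup_w\{f\in\mathcal H_w:\|f\|_w\le R\}.$$

The sum rule for kernels gives $\mathcal F(R)+\mathcal F(R')\subset\mathcal F(R+R')$. By Schoenberg's theorem [15], the kernels $k_w$ are exactly the continuous radial kernels with unit diagonal that are positive definite in every dimension. They include the Laplacian, Matérn and rational quadratic kernels at all length scales.

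**Definition 2.2.** (LABEL-FREE KERNEL) A mixture or kernel matrix is label-free if it depends on the sample only through the inputs $x_1,\dots,x_n$.

**2.1. Risk Minimization with a Fixed Mixture.** For labels $y_i\in\{-1,1\}$, the empirical and population hinge risks are
$$\widehat{\mathcal R}(f)=\frac1n\sum_i(1-y_if(x_i))_+,\qquad \mathcal R(f)=\mathbb E(1-Yf(X))_+.$$
For a vector $Y$ of real responses, ridge regression with parameters $(w,\lambda)$ returns $VY$, where $V=K_w(K_w+\lambda I)^{-1}$. If $Y=f+\xi$ with $\xi\sim N(0,I_n)$, its risk is
$$\frac1n\mathbb E\|VY-f\|_2^2=\frac1n\|(I-V)f\|_2^2+\frac1n\operatorname{Tr}V^2.\tag{2.2}$$

## 3. Label-Free Kernel Selection via the Single-Linkage Tree

Let $S$ be the set of distinct inputs. The *size* of a subset of $S$ is the number of indices $i$ for which it contains $x_i$. If $S$ is a single point, take $\hat w=\delta_0$. Otherwise put
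$$\Gamma=n^4,\qquad\tau_j=\Gamma^{2j+1}\quad(j\in\mathbb Z).$$

**Definition 3.1.** (CELLS, BLOCKS AND ACTIVITY) Join two points of $S$ when $\psi\le\Gamma^{-2j}$. The connected components form a partition $\mathcal P_j$, whose members are the *cells of level $j$*. A cell is always understood together with its level.

The children of $Q\in\mathcal P_j$ are the cells of $\mathcal P_{j+1}$ inside it. Fix a child $Q^+$ of largest size and call it *heavy*. The other children are *light*. Following heavy children from $Q$ leads to a single point $z_Q$.

*Block* $c\in\mathbb Z$ consists of the levels $2Lc<j\le2L(c+1)$. Its *activity* $m_c$ is the fraction of indices $i$ such that $x_i$ lies in a light cell at some level of the block.

A light cell has at most half the size of its parent. Each point therefore lies in at most $L-1$ light cells, and
$$\sum_cm_c\le L.\tag{3.1}$$
Let $c_0$ be the largest integer with $\mathcal P_{2L(c_0+1)}=\{S\}$. Let $c_1$ be the smallest integer for which $\mathcal P_{2Lc_1}$ consists of singletons. A *range* is a set $J$ of consecutive blocks, and $m(J)=\sum_{c\in J}m_c$.

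**Algorithm 1** (Label-Free Mixture Weights).

1. **Input:** the points $x_1,\dots,x_n$.
2. Set $\mu_{c_0}=\mu_{c_1}=L$ and all other $\mu_c=0$. Begin with the range $\{c_0+1,\dots,c_1-1\}$.
3. If a range $J$ has $m(J)>0$, choose a median $c\in J$, so that the parts of $J$ on either side of $c$ each have activity at most $m(J)/2$. Set $\mu_c=m(J)$ and repeat on both parts.
4. For $c_0\le c\le c_1$, put $\omega_c=\mu_{c-1}+\mu_c+\mu_{c+1}$ and $I_c=[\tau_{2Lc}/2,\ 3\tau_{2L(c+1)}]$.
5. Let $w_0$ be the probability measure with density $\frac1{Zt}\sum_c\omega_c\mathbf 1_{I_c}(t)$, where $Z$ is the normalizing constant.
6. **Output:** $\hat w=\frac12w_0+\frac12\delta_{t_*}$, where $t_*=\tau_{2Lc_1}$.

Positive activities are at least $1/n$, so Step 3 has $O(L)$ generations. By (3.1), each generation adds at most $L$ to $\sum_c\mu_c$. Each $I_c$ has logarithmic length $O(L^2)$. Hence
$$Z\lesssim L^4.\tag{3.2}$$

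**Remark 3.2.** All the partitions can be read from a minimum spanning tree of the sample. The output is an ordinary shift-invariant kernel, defined at new points as well. In $\mathbb R^d$, its random Fourier features are obtained by drawing $t\sim\hat w$ and then a frequency from $N(0,2tI_d)$.

## 4. Theoretical Results: Correction Theorem, Generalization Bound, and Minimax Rates

**4.1. Technical Assumptions.** Each result states which of the following it uses.

**(H.1)** The inputs are $n\ge2$ points, not necessarily distinct, in a separable Hilbert space.

**(H.2)** The pairs $(x_i,y_i)$ are i.i.d., with $y_i\in\{-1,1\}$.

**(H.3)** The design is fixed and $Y_i=f(x_i)+\xi_i$ with i.i.d. $N(0,1)$ noise. Moreover, $f\in\mathcal F(R)$, $\max_i|f(x_i)|\le1$, and $5\le R\le\sqrt n$.

**4.2. Correction Theorem and Lower Bound.** Our main result is deterministic.

**Theorem 4.1.** (CORRECTION THEOREM) *Assume (H.1), and let $\hat w$ be the output of Algorithm 1. For every $R>0$, $f\in\mathcal F(R)$ and $\varepsilon\in(0,1]$, there are $g\in\mathcal H_{\hat w}$ and $\theta\in[0,1]^n$ such that*
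$$g(x_i)=\theta_if(x_i)\ \text{ for all }i,\qquad\#\{i:\theta_i\ne1\}\le\varepsilon n,\qquad\|g\|_{\hat w}^2\le\frac{C_0L^6R^2}{\varepsilon}.$$
*Here $C_0\ge1$ is a universal constant.*

*Proof.* See Section A.1. □

Agreement on most points would not control a convex loss, because $g$ could be large and of the wrong sign on the others. The condition $\theta_i\in[0,1]$ excludes this.

**Corollary 4.1.1.** *Assume (H.1). Let $\ell(y,\cdot)$ be convex and nonnegative, with $\ell(y,0)\le1$. Let $\varepsilon\in(0,1]$ and $R'=R\sqrt{C_0L^6/\varepsilon}$. Then for every labeling,*
$$\min_{\|g\|_{\hat w}\le R'}\frac1n\sum_i\ell(y_i,g(x_i))\le\inf_{f\in\mathcal F(R)}\frac1n\sum_i\ell(y_i,f(x_i))+\varepsilon.$$

Indeed, convexity gives $\ell(y,\theta u)\le\ell(y,u)+1-\theta$. The next theorem shows that the factor is optimal up to logarithms.

**Theorem 4.2.** (LOWER BOUND FOR LABEL-FREE MIXTURES) *Let $n^{-1/4}\le\varepsilon\le1/4$. There are $n$ points in $\mathbb R^n$ with the following property. For every mixture $w$, there are a labeling and a radius $R$ such that:*

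- *some $f\in\mathcal F(R)$ has $\widehat{\mathcal R}(f)=0$;*
- *every $g\in\mathcal H_w$ with $\widehat{\mathcal R}(g)\le\varepsilon$ has $\|g\|_w^2\gtrsim R^2\log n/\varepsilon$.*

*Proof.* See Section A.2. □

**4.3. Generalization Bound and Minimax Rates.** The kernel $k_{\hat w}$ is itself a Gaussian mixture. The same sample can therefore be used to compute the weights and to train the support vector machine.

**Theorem 4.3.** (GENERALIZATION BOUND) *Assume (H.1) and (H.2). Let $R\ge1$ and $\varepsilon,\delta\in(0,1)$. Let $\hat g$ minimize $\widehat{\mathcal R}$ subject to $\|g\|_{\hat w}\le R'$, with $R'$ as in Corollary 4.1.1. If $n\ge CR^2L^6\log(2/\delta)/\varepsilon^3$, then with probability at least $1-\delta$,*
$$\mathcal R(\hat g)\le\inf_{f\in\mathcal F(R)}\mathcal R(f)+2\varepsilon.$$

*Proof.* See Section A.3. □

The corresponding bound for minimization over all of $\mathcal F(R)$ has $\varepsilon^{-2}$ in place of $L^6\varepsilon^{-3}$. In regression we can show that the extra power of $\varepsilon$ is necessary.

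**Theorem 4.4.** (THREE RATES) *Assume (H.1) and (H.3), and measure risk by $n^{-1}\mathbb E\sum_i(\hat f_i-f(x_i))^2$.*

*(i) Least squares over the closure of $\{(h(x_i))_i:h\in\mathcal F(R)\}$ has risk at most $12R/\sqrt n$.*

*(ii) Ridge regression with $\hat w$, and a value of $\lambda$ depending only on $n$ and $R$, has risk $\lesssim L^2(R^2/n)^{1/3}$.*

*(iii) There is a design in $\mathbb R^n$ such that, for every mixture $w$, some admissible $f$ makes the risk of ridge regression $\gtrsim(R^2/n)^{1/3}$ for all $\lambda>0$.*

*(iv) There are a design in $\mathbb R^n$ and an admissible $f$ such that ridge regression with $k_t$ has risk at least $1/36$ for all $t\ge0$ and $\lambda>0$.*

*Proof.* See Section A.3. □

**4.4. Larger Families of Kernels.** The *isotropic family* consists of the continuous kernels on $\mathbb R^d$ with unit diagonal that depend only on $\|x-x'\|$. The *anisotropic family* consists of the mixtures of $\exp(-\|W(x-x')\|^2)$ over $W\in\mathbb R^{d\times d}$. We compare these families with arbitrary label-free kernel matrices, which need not belong to the family.

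**Theorem 4.5.** (EXACT EXPONENTS) *Let $\alpha=1/d$ for the isotropic family with $d\ge3$. Let $\alpha=1-1/d$ for the anisotropic family with $d\ge2$. There is a constant $C_d$ such that the following hold.*

*(i) For any $n\ge2$ points in $\mathbb R^d$, there is a matrix $\bar K\succeq0$ with diagonal at most one such that $K\preceq C_dn^\alpha\bar K$ for every Gram matrix $K$ of the family.*

*(ii) Take the $n=N^d$ points of $\{1,\dots,N\}^d$ and any $\bar K\succeq0$ with diagonal at most one. There are a labeling, a radius $R$, and a function $f$ of norm at most $R$ for a kernel of the family, with $\widehat{\mathcal R}(f)\le1/4$. For this labeling, every $g$ with $\widehat{\mathcal R}(g)\le1/2$ has $\|g\|_{\bar K}^2\ge n^\alpha R^2/C_d$.*

*Proof.* See Section A.4. □

## 5. Discussion and Concluding Remarks

For Gaussian kernels, mixing bandwidths is necessary for any uniform rate of ridge regression over $\mathcal F(R)$. Fitting the weights to the labels gains one further power of $1/\varepsilon$ in the worst case, up to logarithms. The labels matter much more when they can select a direction or a narrow band of frequencies.

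The results have three limits. First, the gap between $\log n$ and $\log^6n$ remains open. Second, Theorem 4.2 and Theorem 4.4(iii)–(iv) concern Gaussian mixtures only, and their designs are high-dimensional with widely separated scales. Third, we compare norm-constrained classes and worst-case risks, so faster rates on particular distributions are not addressed. Algorithm 1 was designed for the proof, and we have not evaluated it experimentally.

## Appendix A.

### A.1. Proof of Theorem 4.1

The case of a single distinct input is trivial. Otherwise, all functions and matrices in this section are indexed by $S$.

We split $f$ according to the blocks in which its bandwidths lie. A range of blocks may carry more norm than its weight can pay for. Such ranges have small total activity. We clear each of them by shrinking $f$ on its active points and moving its norm to its two end blocks.

**A.1.1. Localization.** Put $A_t=K_t+I$, and write $\|\cdot\|_{(t)}$ for its norm. For $c_0\le c\le c_1$, put
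$$M_c=L\int_{I_c}A_t\,\frac{dt}t,\qquad|h|_c=\|h\|_{M_c}.$$

**Lemma A.1.** (SMOOTHING) *For every $t>0$, $A_t\preceq CL\int_{t/2}^{3t/2}A_s\,ds/s$.*

*Proof.* See Section B.1. □

In particular,
$$|h|_c\lesssim\|h\|_{(t)}\qquad\text{for }\tau_{2Lc}\le t\le2\tau_{2L(c+1)}.\tag{A.1}$$

Two points in one cell of $\mathcal P_{j+1}$ satisfy $\psi\le n^2\Gamma^{-2j-2}$. For such points and $t\le\tau_j$,
$$|h(x)-h(x')|^2\le2t\psi(x,x')\|h\|_{K_t}^2\le\|h\|_{K_t}^2/n.\tag{A.2}$$

Now let $t\ge\tau_j/2$. Entries of $K_t$ between different cells of $\mathcal P_j$ are at most $e^{-\Gamma/2}\le1/(2n)$. The block-diagonal part $A_t'$ of $A_t$ thus satisfies $\|A_t-A_t'\|\le1/2$ and $A_t'\succeq I$. Hence
$$\tfrac12A_t'\preceq A_t\preceq\tfrac32A_t'.\tag{A.3}$$
So $\|h\|_{(t)}^2$ is comparable to the sum of the squared norms of the restrictions of $h$ to the cells. Let $\gamma$ be constant on cells of $\mathcal P_j$, with $|\gamma|\le1$. Then (A.3) gives $(\gamma\gamma^T)\circ A_t\preceq3A_t$, and
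$$\|\gamma h\|_{(t)}\lesssim\|h\|_{(t)},\qquad\sum_{Q\in\mathcal P_j}\max_Q|h|^2\lesssim\|h\|_{(t)}^2.\tag{A.4}$$
Integrating the matrix inequality over $I_c$ shows that
$$|\gamma h|_c\lesssim|h|_c\quad\text{if }|\gamma|\le1\text{ and }\gamma\text{ is constant on cells of }\mathcal P_{2Lc}.\tag{A.5}$$
Since $\mathcal P_{2Lc_1}$ consists of singletons, we also have
$$\tfrac12I\preceq K_t\preceq\tfrac32I\qquad\text{for }t\ge t_*.\tag{A.6}$$

**A.1.2. A partition of unity.** For $Q\in\mathcal P_p$, put $s=\tau_{p+1}$ and define a bump $\chi_Q$ as follows. It vanishes outside $Q^+$. On each child $D$ of $Q^+$, it equals $k_s(z_D,z_Q)$.

Thus $0\le\chi_Q\le1$, the bump is constant on cells of $\mathcal P_{p+2}$, and it equals one on $Q^{++}$. It differs from $k_s(\cdot,z_Q)$ by at most $n^{-1/2}$ everywhere. Inside $Q^+$ this follows from (A.2), and outside it the kernel is at most $e^{-\Gamma}$. By (2.1), $\|\chi_Q\|_{(s)}^2\le2$.

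Since $A_s\circ A_t\preceq3A_{s+t}$, the Schur product theorem gives $\|uv\|_{(s+t)}\le\sqrt3\|u\|_{(s)}\|v\|_{(t)}$. The same holds on any subset of $S$. Apply these bounds in each cell of $\mathcal P_p$ and use (A.3). For real $\beta_Q$, $|\gamma_Q|\le1$ and $t\ge\tau_p$, we get
$$\Big\|\sum_{Q\in\mathcal P_p}\beta_Q\chi_Q\Big\|_{(s)}^2\lesssim\sum_Q\beta_Q^2,\qquad\Big\|\sum_{Q\in\mathcal P_p}\gamma_Q\chi_Qh\Big\|_{(s+t)}\lesssim\|h\|_{(t)}.\tag{A.7}$$

The *layers* of block $c$ are the $L$ levels $p=2Lc,2Lc+2,\dots,2L(c+1)-2$. Let $\mathcal U_c$ be the collection of all their cells. Put $\varphi_p=\sum_{Q\in\mathcal P_p}\chi_Q$. For $Q$ in layer $p$, define
$$u_Q=\chi_Q\prod_{p'}(1-\varphi_{p'}),$$
where $p'$ runs over the earlier layers of the block. The product is constant on $Q$, so $u_Q$ is $\chi_Q$ times a number in $[0,1]$.

A point lies in fewer than $L$ light cells. Hence $\varphi_p$ equals one at that point for at least one layer. Telescoping gives
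$$\sum_{Q\in\mathcal U_c}u_Q=1.\tag{A.8}$$
Every $u_Q$ is constant on cells of $\mathcal P_{2L(c+1)}$.

The intervals $[\tau_{p+1}/2,3\tau_{p+1}/2]$ of different layers are disjoint subsets of $I_c$. Lemma A.1 therefore gives $\sum_pA_{\tau_{p+1}}\preceq CM_c$. If the coefficients $\beta_Q$ have Euclidean norm at most $\rho$ in each layer, then (2.1) and (A.7) yield
$$\Big|\sum_{Q\in\mathcal U_c}\beta_Qu_Q\Big|_c\lesssim\sqrt L\,\rho.\tag{A.9}$$

**A.1.3. Decomposition of $f$.** On the finite set $S$, any $K_w$ is a finite convex combination of the matrices $K_t$. By (2.1) and Cauchy–Schwarz, $f=\sum_if_i$ with $\sum_i\|f_i\|_{K_{t_i}}\le R$. We round each term.

- If $\tau_{2Lc_0}<t_i\le t_*$, give it the level $j$ with $\tau_{j-1}<t_i\le\tau_j$. Let $h_i$ equal $f_i(z_Q)$ on each $Q\in\mathcal P_{j+1}$.
- If $t_i\le\tau_{2Lc_0}$, let $h_i$ be the constant $f_i(z_S)$. The bump of $S\in\mathcal P_{2Lc_0}$ is identically one, so we give $h_i$ level $2Lc_0+1$ and reset $t_i=\tau_{2Lc_0+1}$.
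- If $t_i>t_*$, discard the term.

By (A.2), (A.6) and (2.1),
$$f=e+\sum_ih_i,\qquad\|e\|_2\le2R,\qquad\sum_i\|h_i\|_{(t_i)}\le2R.$$
Call the $h_i$ *components*. A component of level $j$ has bandwidth in $(\tau_{j-1},\tau_j]$ and is constant on cells of $\mathcal P_{j+1}$.

Let $r_c$ be the sum of the norms of the components in block $c$, and put $r(J)=\sum_{c\in J}r_c$. Let $F_c$ be the sum of all components in blocks up to $c$. By (A.1), $|F_c-F_{c-1}|_c\lesssim r_c$.

**Lemma A.2.** (LOCAL OSCILLATIONS) *If $|\gamma_Q|\le1$, then*
$$\Big|\sum_{Q\in\mathcal U_c}\gamma_Qu_Q\big(F_c-F_c(z_Q)\big)\Big|_c\lesssim\sqrt L\,r_c.$$

*Proof.* By the triangle inequality, it suffices to treat one component $h$, of level $j$ and bandwidth $t$. In a layer $p\ge j$, the component is constant on each $Q^+$, so its terms vanish. In particular, components from earlier blocks contribute nothing.

Consider the layers $p\le j-1$. By (A.4), the numbers $h(z_Q)$ have Euclidean norm $\lesssim\|h\|_{(t)}$ in each layer. By (A.9), the terms $\gamma_Qu_Qh(z_Q)$ contribute $\lesssim\sqrt L\|h\|_{(t)}$.

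It remains to bound the terms $\gamma_Qu_Qh$. The sum of $\gamma_Qu_Q$ over layers $p\le j-3$ is bounded by one and is constant on cells of $\mathcal P_{j-1}$, so (A.4) applies. At most one layer lies in $\{j-2,j-1\}$, and (A.7) applies to it. By (A.1), each of these two contributions is $\lesssim\|h\|_{(t)}$. □

**A.1.4. Clearing a range.**

**Lemma A.3.** (CLEARING) *Let $J=\{a,\dots,b\}$ with $a<b$. There is a function $\theta:S\to[0,1]$, constant on cells of $\mathcal P_{2L(b+1)}$ and equal to one outside a set of size at most $n\,m(J)$, such that*
$$\theta F_b-F_{a-1}=g_a+g_b,\qquad|g_a|_a+|g_b|_b\lesssim\sqrt L\,r(J).$$

*Proof.* For $Q\in\mathcal U_a$ in layer $p$, let $\rho_Q$ be the sum of $\max_Q|h_i|$ over the components whose level lies in $(p,2L(b+1)]$. By (A.4) and Minkowski's inequality, the numbers $\rho_Q$ have Euclidean norm $\lesssim r(J)$ in each layer. Components of level at most $p$ are constant on $Q^+$, so $F_b$ oscillates by at most $2\rho_Q$ there.

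Let $B_Q$ be the point of $[\min_{Q^+}F_b,\max_{Q^+}F_b]$ closest to zero. Then
$$|B_Q-F_b(z_Q)|\le2\rho_Q,\qquad|B_Q-F_a(z_Q)|\le3\rho_Q.\tag{A.10}$$
Put $G=\sum_{Q\in\mathcal U_a}B_Qu_Q$. Whenever $u_Q(x)>0$, the number $B_Q$ lies between $0$ and $F_b(x)$. By (A.8), so does $G(x)$.

Define $g_a=G-F_{a-1}$. Again by (A.8),
$$g_a=(F_a-F_{a-1})-\sum_Qu_Q\big(F_a-F_a(z_Q)\big)+\sum_Qu_Q\big(B_Q-F_a(z_Q)\big).$$
The three terms are bounded by (A.1), by Lemma A.2, and by (A.9)–(A.10), respectively.

Call $D\in\mathcal P_{2Lb}$ a *core* if it is reached from some $Q\in\mathcal P_{2La}$ by following heavy children. Each such $Q$ has exactly one core, and $z_D=z_Q$. Since $Q$ is in the first layer of block $a$, we have $u_Q(z_Q)=1$. Thus $G(z_D)=B_Q$.

Put $\theta_D=1$ for cores. For every other $D\in\mathcal U_b$, choose $\theta_D\in[0,1]$ with $\theta_DF_b(z_D)=G(z_D)$. Let
$$\theta=\sum_{D\in\mathcal U_b}\theta_Du_D.$$
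This function takes values in $[0,1]$ and is constant on cells of $\mathcal P_{2L(b+1)}$. A point that lies in no light cell of the blocks in $J$ belongs to $D^{++}$ for a core $D$. There $u_D=1$, and hence $\theta=1$.

Finally, $G$ is constant on cells of $\mathcal P_{2L(a+1)}$, and therefore on each $D\in\mathcal U_b$. So $g_b=\theta F_b-G$ equals
$$\sum_{D\in\mathcal U_b}\theta_Du_D\big(F_b-F_b(z_D)\big)+\sum_{\text{cores }D}u_D\big(F_b(z_D)-G(z_D)\big).$$
Lemma A.2 bounds the first sum, and (A.9)–(A.10) bound the second. □

**A.1.5. The stopping rule.** Put $\eta=\varepsilon/(2R)$, so that $\eta\sum_cr_c\le\varepsilon$. Follow the recursion of Algorithm 1, but split a range $J$ only when $m(J)>\eta r(J)$. This partitions $\{c_0,\dots,c_1\}$ into pieces: the two outer blocks, the medians used, and the nonempty terminal ranges.

We claim that every piece $J=\{a,\dots,b\}$ satisfies
$$\eta r(J)\le\min(\omega_a,\omega_b).\tag{A.11}$$
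For the outer blocks, and for the initial range if it is terminal, this follows from $\varepsilon\le L$. A median $c$ of a split range $J'$ has $\eta r_c\le m(J')=\mu_c$. If $J$ is a terminal part of a split range $J'$, then $\eta r(J)\le m(J')$. Each of its neighbors $a-1$ and $b+1$ is an outer block or the median of a range containing $J'$. Hence $\mu_{a-1},\mu_{b+1}\ge m(J')$, which proves the claim. The same argument shows $\omega_a,\omega_b>0$.

List the pieces in increasing order as $J_i=\{a_i,\dots,b_i\}$, for $1\le i\le q$. Let $\theta^{(i)}=1$ if $a_i=b_i$, and otherwise take $\theta^{(i)}$ from Lemma A.3. Put $\Theta_0=1$ and $\Theta_i=\theta^{(1)}\cdots\theta^{(i)}$.

Terminal ranges have $m(J_i)\le\eta r(J_i)$. Therefore $\Theta_q\ne1$ on a set of size at most $\varepsilon n$. Telescoping gives
$$\Theta_qF_{c_1}=\sum_{i=1}^q\Theta_{i-1}\big(\theta^{(i)}F_{b_i}-F_{a_i-1}\big).$$
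The multiplier $\Theta_{i-1}$ is bounded by one and is constant on cells of $\mathcal P_{2La_i}$. By Lemma A.3 and (A.5), the $i$th summand is a sum of at most two functions, of norm $\lesssim\sqrt L\,r(J_i)$ in blocks $a_i$ and $b_i$.

Let $M=\sum_c\omega_cM_c$. The pieces are disjoint, so (2.1) and (A.11) give
$$\|\Theta_qF_{c_1}\|_M^2\lesssim\sum_i\frac{L\,r(J_i)^2}{\min(\omega_{a_i},\omega_{b_i})}\le\frac L\eta\sum_ir(J_i)\lesssim\frac{LR^2}\varepsilon.$$
By (A.6) and (3.2),
$$M=LZ(K_{w_0}+I)\preceq4LZK_{\hat w}\preceq CL^5K_{\hat w}.$$
Also $I\preceq4K_{\hat w}$, so $\|\Theta_qe\|_{K_{\hat w}}\le4R$. We conclude that $\|\Theta_qf\|_{K_{\hat w}}^2\lesssim L^6R^2/\varepsilon$. Take $g$ to be the minimum-norm extension of $\Theta_qf$. □

### A.2. Proof of Theorem 4.2

**A.2.1. Hierarchical designs.** Take successively finer partitions $\mathcal Q_0,\dots,\mathcal Q_N$ of the $n$ indices, with $\mathcal Q_0$ trivial. Let $\Pi_j$ be the zero-one matrix indicating that two indices share a cell of $\mathcal Q_j$. Choose $d_0>\dots>d_N=0$ with $d_j\le d_{j-1}/3$.

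The matrix $\sum_{j\ge1}(d_{j-1}-d_j)(\mathbf 1\mathbf 1^T-\Pi_j)$ is a sum of squared Euclidean distance matrices. It is therefore realized by $n$ points in $\mathbb R^n$. For these points,
$$K_t=\sum_j\pi_j(t)\Pi_j,\qquad\pi_0(t)=e^{-td_0},\qquad\pi_j(t)=e^{-td_j}-e^{-td_{j-1}}.$$
Every $K_w$ is thus a convex combination of the $\Pi_j$. Conversely, $\pi_j(1/d_{j-1})\ge e^{-1/3}-e^{-1}>1/3$. A vector $v$ that is constant on cells of $\mathcal Q_j$ is therefore realized in $\mathcal F(R)$ whenever
$$R^2\ge3\sum_{Q\in\mathcal Q_j}v(Q)^2.\tag{A.12}$$

**A.2.2. The lower bound.** Choose $h$ with $2\varepsilon n\le2^h<4\varepsilon n$, and put $m=\lfloor n/2^h\rfloor\ge1/(8\varepsilon)$. Let $\mathcal Q_1$ consist of $m$ groups of size $2^h$ and one cell of leftovers. The next $h$ levels repeatedly halve the cells of group 1. The following $h$ levels do the same for group 2, and so on.

Fix $w$. Let $p_{a,\ell}$ be its weight on the level at which group $a$ is cut into $2^\ell$ cells. Let $v_{a,\ell}$ equal $1$ on the first and $-1$ on the second half of each cell cut at that step, and zero outside the group. Then
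$$v_{a,\ell}^TK_wv_{a,\ell}\le4^h2^{-\ell}\Big(\sum_{\ell'\ge\ell}2^{\ell-\ell'}p_{a,\ell'}+2^{\ell-h}\Big).$$
Average over $a$ and $1\le\ell\le\lfloor h/2\rfloor$. For some pair, the bracket is at most
$$\frac2{m\lfloor h/2\rfloor}+2^{-h/2}\lesssim\frac\varepsilon{\log n},$$
where we used $2^h\ge n^{3/4}$ and $\varepsilon\ge n^{-1/4}$.

Label group $a$ by $v_{a,\ell}$ and all other points by $1$. The labels equal $1$ minus twice the indicator of $2^{\ell-1}$ cells. By (A.12), they are interpolated in $\mathcal F(R)$ with $R=4\cdot2^{\ell/2}$.

If $\widehat{\mathcal R}(g)\le\varepsilon$, then $\langle v_{a,\ell},g\rangle\ge2^h-\varepsilon n\ge2^{h-1}$. By Cauchy–Schwarz,
$$\|g\|_w^2\ge\frac{4^{h-1}}{v_{a,\ell}^TK_wv_{a,\ell}}\gtrsim\frac{R^2\log n}\varepsilon.\qquad□$$

### A.3. Proofs of Theorems 4.3 and 4.4

We use a bound of the type proved in [5].

**Lemma A.4.** (COMPLEXITY OF THE MKL CLASS) *For independent Rademacher or standard Gaussian $\xi_i$, we have $\mathbb E\sup_{f\in\mathcal F(R)}\sum_i\xi_if(x_i)\le6R\sqrt n$.*

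*Proof.* See Section B.2. □

**A.3.1. Theorem 4.3.** Fix $f\in\mathcal F(R)$ whose risk is within $\varepsilon/2$ of the infimum. Both $f$ and $\hat g$ belong to the nonrandom class $\mathcal F(R')$. On this class the hinge loss is 1-Lipschitz and bounded by $1+R'$. Lemma A.4, symmetrization, contraction and the bounded-difference inequality [16] give
$$\sup_{\mathcal F(R')}|\mathcal R-\widehat{\mathcal R}|\lesssim R'\sqrt{\log(2/\delta)/n}$$
with probability at least $1-\delta$. The assumption on $n$ makes this supremum at most $\varepsilon/4$. Corollary 4.1.1 completes the proof. □

**A.3.2. The upper bounds of Theorem 4.4.** For (i), least squares satisfies $\|\hat f-f\|_2^2\le2\langle\xi,\hat f-f\rangle$. Take expectations and apply Lemma A.4.

For (ii), let $\varepsilon=\min\{1,L^2(R^2/n)^{1/3}\}$ and $\lambda=1/\varepsilon$. If $\varepsilon=1$, then (2.2) is at most 2. Otherwise, Theorem 4.1 gives
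$$\|(I-V)f\|_2^2\le f^T(I-V)f=\min_g\big\{\|f-g\|_2^2+\lambda\|g\|_{K_{\hat w}}^2\big\}\le\varepsilon n+\frac{C_0L^6R^2}{\varepsilon^2}\lesssim\varepsilon n.$$
Also $\operatorname{Tr}V^2\le\operatorname{Tr}K_{\hat w}/(4\lambda)=\varepsilon n/4$. Now use (2.2).

**A.3.3. The lower bounds of Theorem 4.4.** We use hierarchical designs, and write $K_w/\lambda=\sum_j\kappa_j\Pi_j$.

For (iii), put $B=2\lfloor R^2/6\rfloor$ and $m=\lfloor(n/(2B))^{1/3}\rfloor\ge1$. Then $2Bm^3\le n\le16Bm^3$. Let $\mathcal Q_1$ consist of $m$ groups of size $Bm^2$, another $Bm^2$ clumps of size $m$, and one cell of leftovers. Level $2a$ cuts group $a$ into $B$ equal subgroups. Level $2a+1$ cuts that group into singletons. The clumps are never cut.

Choose $a$ to minimize $\kappa_{2a}$. This choice does not depend on $\lambda$. Let $f$ equal $1$ on half of the subgroups of group $a$, $-1$ on the other half, and zero elsewhere. It is admissible by (A.12). Put $\kappa=\sum_{j\ge1}\kappa_j$.

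- Suppose $\kappa m\ge1$. Consider vectors that are supported on the clumps, constant on each, and of sum zero. They are eigenvectors of $K_w/\lambda$ with eigenvalue $\kappa m$, and they span $Bm^2-1$ dimensions. The variance term in (2.2) is therefore at least $1/(128m)$.
- Suppose $\kappa m<1$. Then $\kappa_{2a}\le m^{-2}$. The vector $f$ is an eigenvector with eigenvalue $m^2\kappa_{2a}+\sum_{j>2a}\kappa_j\le2$. The bias term is at least $Bm^2/(9n)\ge1/(144m)$.

Since $m\lesssim(n/R^2)^{1/3}$, this proves (iii).

For (iv), take two groups, each with two halves of size $q=\lfloor n/4\rfloor$, and one cell of leftovers. Level 1 separates the groups, the leftovers, and the halves of group 1. Level 2 cuts group 1 into singletons. Level 3 separates the halves of group 2. Take $(d_0,d_1,d_2,d_3)=(3,1,\delta,0)$ with $\delta=1/(n(n+1))$.

Let $v_a$ equal $\pm1$ on the two halves of group $a$ and zero elsewhere. By (A.12), $f=v_1+v_2$ is realized in $\mathcal F(2\sqrt6)\subset\mathcal F(R)$. For the kernel $k_t$, put $\kappa=\kappa_2+\kappa_3=(1-e^{-t})/\lambda$.

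If $\kappa\ge1$, then $K_t/\lambda$ dominates the coordinate projection onto group 1. The variance term is then at least $q/(2n)$.

Suppose $\kappa<1$. The vectors $v_1,v_2$ are orthogonal eigenvectors, with eigenvalues $q\kappa_1+\kappa$ and $q\kappa_3$. If $t\ge n$, then $\kappa_1\le\kappa/(e^t-1)\le1/n$. If $t<n$, then $\kappa_3\le\delta t/\lambda\le\delta(1+t)\kappa\le1/n$. In both cases one of the two eigenvalues is at most 2. The bias term is then at least $2q/(9n)\ge1/36$. □

### A.4. Proof of Theorem 4.5

Constants in this section may depend on $d$.

**A.4.1. Reduction of the upper bound.** For a positive rational probability vector $p$, put $K^p=[\sqrt{p_ip_j}K_{ij}]$. We prove the following claim below.

*For every integer $D\ge2$, there is a subspace $E$ of dimension $O(D)$ such that*
$$v^TK^pv\lesssim D^{\alpha-1}\|v\|_2^2\quad\text{for all }v\perp E\text{ and all }K\text{ in the family}.\tag{A.13}$$

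Let $J=\lceil\log_2n\rceil$. For $1\le j<J$, let $E_j$ be the subspace for $D=2^j$, and put $E_J=\mathbb R^n$. Let $P_j$ project onto the orthogonal complement of $E_1+\dots+E_{j-1}$ in $E_1+\dots+E_j$. Then $P_j$ has rank $O(2^j)$, and $P_jK^pP_j\preceq C2^{j(\alpha-1)}P_j$. For $j=1$, this uses $\operatorname{Tr}K^p=1$. By Cauchy–Schwarz,
$$K^p\preceq\Big(\sum_i2^{i\alpha/2}\Big)\sum_j2^{-j\alpha/2}P_jK^pP_j\preceq Cn^{\alpha/2}\sum_j2^{j\alpha/2-j}P_j.$$
The last matrix does not depend on $K$ and has trace $O(n^\alpha)$. The family therefore has a common majorant $M$ with $\sum_ip_iM_{ii}\lesssim n^\alpha$.

Every probability vector is at most twice a positive rational one, so the same holds for all $p$. The majorants form a convex set. The minimax theorem gives one with $\max_iM_{ii}\lesssim n^\alpha$, and rescaling it proves (i).

**A.4.2. The claim for anisotropic Gaussians.** Comparing Fourier transforms shows that the kernel $e^{-\|z-z'\|^2}$ is dominated by $2^de^{-\|z-z'\|_1}$. The function $e^{-\|z-z'\|_1}$ is the probability of sharing a cell in a grid whose cuts on each axis form independent unit-rate Poisson processes. After substituting $z=Wx$, it suffices to treat partition matrices $\Pi$ whose cells are intersections of at most $2d$ halfspaces. Almost surely, no input lies on a boundary.

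We use Matoušek's partition theorem [18]. For $d\ge2$ and $2\le s<N$, any $N$ points in $\mathbb R^d$ can be partitioned into classes of sizes in $[s,2s)$ so that each hyperplane strictly separates points of only $O((N/s)^{1-1/d})$ classes.

Choose a multiple $N$ of $2D$ such that all $Np_i$ are integers. Fix one hyperplane for each of the finitely many ways of strictly separating the inputs. Replace $x_i$ by $Np_i$ distinct copies, so close to $x_i$ that they lie on its side of each fixed hyperplane. Apply the theorem with $s=N/D$.

Give each copy of $x_i$ the value $v_i/\sqrt{p_i}$. Let $E^\perp$ be the set of $v$ for which these values sum to zero on every class. Then $\dim E\le D$. The form $v^T\Pi^pv$ is the sum, over cells, of the square of $N^{-1}$ times the total value of the copies of that cell's points.

Classes wholly inside a cell contribute zero. The classes that it meets only partly contain $O(ND^{-1/d})$ copies. Cauchy–Schwarz in each cell gives $v^T\Pi^pv\lesssim D^{-1/d}\|v\|_2^2$.

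**A.4.3. The claim for isotropic kernels.** By [15], it suffices to treat $\Omega(r\|x-x'\|)$ for $r>0$, where $\Omega$ is the Fourier transform of the uniform probability measure $\sigma$ on the unit sphere. The standard Bessel estimates give $|\Omega(u)|+|\Omega'(u)|\lesssim u^{-(d-1)/2}$ for $u\ge1$.

Fix a smooth cutoff $\zeta$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Put $T=D^{1/d}$ and $T_j=2^jT$. Write
$$\Omega(u)=\Omega(u)\zeta(u/T)+\sum_{j\ge0}h_j(u),\qquad h_j(u)=\Omega(u)\big(\zeta(u/T_{j+1})-\zeta(u/T_j)\big).$$

The Fourier transform of the first term is bounded in absolute value by
$$C\int T^d(1+T\|\omega-z\|)^{-2d-1}d\sigma(z)\lesssim T(1+\|\omega\|)^{-d-1}.$$
Here we used that a ball of radius $s$ has $\sigma$-measure $O(s^{d-1})$. The matrix of the first term is therefore dominated by $CT$ times the Gram matrix of $e^{-r\|x-x'\|}$.

This Laplacian kernel equals $\int_0^\infty k_{r^2s}\,(4\pi s^3)^{-1/2}e^{-1/(4s)}ds$. Its mixing density is at most $C(1+s)^{-3/2}$, which is decreasing and integrable. It is thus dominated by a constant times a mixture of the averages $t^{-1}\int_0^tk_s\,ds$.

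We now use Yeadon's inequality [19]. Let $\Phi$ be a positive, unital, trace-preserving linear map on matrices, let $X\succeq0$, and let $\lambda>0$. Then there is a projection $P$ with $\operatorname{Tr}(I-P)\le\operatorname{Tr}X/\lambda$ and
$$P\Big(\frac1{m+1}\sum_{i=0}^m\Phi^iX\Big)P\preceq\lambda I\quad\text{for all }m\ge0.$$
Apply it to $\Phi X=K_\delta\circ X$, with $X=\sqrt p\sqrt p^{\,T}$ and $\lambda=1/D$. Let $\delta\to0$ along a sequence for which the projections converge, and take real and imaginary parts. We obtain a real subspace of dimension at most $2D$. On its orthogonal complement, every form $t^{-1}\int_0^tK_s^p\,ds$ is at most $1/D$, so the first term is $O(T/D)$.

For the other terms, put $H_j(r)=[\sqrt{p_ap_b}\,h_j(r\|x_a-x_b\|)]_{a,b}$. Integrating the derivative of $H_j^2$ gives
$$H_j(r)^2\preceq B_j:=\int_0^\infty\big(T_jH_j(s)^2+T_j^{-1}s^2H_j'(s)^2\big)\frac{ds}s.$$
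The function $h_j$ is supported in $[T_j,4T_j]$, and $|h_j|+|h_j'|\lesssim T_j^{-(d-1)/2}$. Hence $\operatorname{Tr}B_j\lesssim T_j^{2-d}$.

The square root is operator monotone, so $\sum_jH_j(r)\preceq B:=\sum_jB_j^{1/2}$ for every $r$. Since $d\ge3$, the Frobenius norm of $B$ is $O(T^{1-d/2})$. Off its top $D$ eigenvectors, $B$ is therefore $O(T^{1-d/2}D^{-1/2})=O(T/D)$. The sum of the two subspaces satisfies (A.13).

**A.4.4. The lower bound.** Draw $\omega$ uniformly from $[-\pi,\pi]^d$ and $\phi$ uniformly from $[0,2\pi]$. Let $y_i=\operatorname{sign}\cos(\langle\omega,x_i\rangle+\phi)$. These signs are symmetric and pairwise independent, so $\mathbb E\,y^T\bar Ky\le n$. Each cosine has modulus below $1/12$ with probability at most $1/12$.

By Markov's inequality, we can fix $\omega$ and $\phi$ such that $y^T\bar Ky\le3n$ and at most $n/4$ of the cosines have modulus below $1/12$. If $\widehat{\mathcal R}(g)\le1/2$, then $\langle y,g\rangle\ge n/2$. It follows that $\|g\|_{\bar K}^2\ge n/12$.

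Let $\nu$ be uniform on the cube of half-width $1/(dN)$ centered at $\omega$, and put
$$f(x)=24\int\cos(\langle z,x\rangle+\phi)\,d\nu(z).$$
On the grid, $f$ equals $24\cos(\langle\omega,x\rangle+\phi)$ times a factor that is at least $\cos1>1/2$. Thus $\widehat{\mathcal R}(f)\le1/4$. If a kernel has spectral measure at least $\beta\nu$, then $f$ has squared norm at most $576/\beta$.

For the isotropic family, use the uniform measure on the shell $\{z:|\|z\|-\|\omega\||\le1/N\}$. It contains the cube and has volume $O(1/N)$, so $\beta\gtrsim N^{1-d}$.

For the anisotropic family, use the centered Gaussian measure with covariance $\omega\omega^T+N^{-2}I$. Its density on the cube is $\gtrsim N^{d-1}$, so $\beta\gtrsim1/N$.

In both cases we may take $R^2\lesssim n^{1-\alpha}$, which proves (ii). □

## Appendix B.

### B.1. Proof of Lemma A.1

Fix a unit vector $v\in\mathbb R^S$, and put $P(z)=\sum_{x,x'}v_xv_{x'}e^{-zt\psi(x,x')}$. This function is nonnegative for real $z\ge0$. It satisfies $|P(z)|\le n$ for $\operatorname{Re}z\ge0$.

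By Cauchy's estimate, its Taylor polynomial of degree $L$ at $1$ differs from it by at most $n2^{-L}\le1$ on $[1/2,3/2]$. Adding 2 gives a polynomial $q$ with $P+1\le q\le3(P+1)$ on that interval.

The trigonometric polynomial $q(1+\frac12\cos\phi)\sin^2\phi$ is nonnegative and has degree at most $L+2$. Each of its Fourier coefficients is bounded by its mean. Evaluating at $\phi=\pi/2$ gives
$$P(1)+1\le q(1)\le\frac{2(2L+5)}\pi\int_{1/2}^{3/2}q(z)\,dz\lesssim L\int_{1/2}^{3/2}(P(z)+1)\,\frac{dz}z.$$
Since $P(z)+1=v^TA_{zt}v$, the lemma follows. □

### B.2. Proof of Lemma A.4

The supremum is at most $R\sup_t(\xi^TK_t\xi)^{1/2}$. List the $N=\binom n2$ pairs of indices by increasing distance. Let $U_m$ be the sum of $\xi_i\xi_j$ over the first $m$ pairs. Along this list, $k_t$ is nonincreasing and lies in $[0,1]$. Summation by parts gives
$$\xi^TK_t\xi\le\|\xi\|_2^2+2\max_m|U_m|.$$

Each $U_m$ is a sum of dyadic segments of the list, with at most one segment of each length $2^i\le N$. By hypercontractivity for polynomials of degree two, a segment of length $2^i$ has fourth moment at most $81\cdot4^i$. There are at most $N/2^i$ such segments. Therefore
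$$\mathbb E\max_m|U_m|\le\sum_{2^i\le N}3(N2^i)^{1/4}\le19\sqrt N.$$
It follows that $\mathbb E\sup_t\xi^TK_t\xi\le28n$. Jensen's inequality completes the proof. □
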